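# Submodular quantiles and strong linear descriptions of 0-1 chance constraints with regular independent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens Klopfenstein's linear description of chance-constrained 0-1 programs into a convex hull description of each row, the right-hand side being treated as a variable. The risk level $\varepsilon<1/2$ is fixed. The coefficients of the row are independent, with uniformly bounded third central moments and a uniform Cramér condition. Their laws may be skewed and all different. We prove that the quantile of a sum of coefficients is exactly submodular on the sets of size at least $k$, where $k$ does not depend on the number of variables. Given an oracle for quantiles, the convex hull can then be separated in polynomial time, as was known for Gaussian coefficients. Explicit inequalities, separated by sorting, characterize the feasible points and agree with the hull wherever $k$ variables equal one. For independent log-concave coefficients with standard deviations within a ratio $\rho$, the worst-case $k$ has order $\rho^2\log(1/\varepsilon)$ for small $\varepsilon$. If the law of a single coefficient is left unrestricted, optimizing over the hull becomes NP-hard.

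*keywords:* chance-constrained programming, integer linear programming, submodularity

## 1 Introduction

A chance constraint requires a linear inequality with random coefficients to hold with a prescribed probability. With 0-1 variables, exact methods rest on relaxations, and what is known about these depends on the distribution (see the survey [8]). Klopfenstein [7, Proposition 1] proved that, for any distribution, the feasible points are exactly the 0-1 points satisfying an exponential family of linear inequalities. However, each of these improves on a fixed knapsack inequality only near one vertex of the cube. Cuts based on a probability oracle also give an exact method in [15]. Strong inequalities exist for finitely many scenarios [14], but independent coefficients generate exponentially or infinitely many. For symmetric log-concave laws and risk levels up to $1/2$, the continuous feasible region is convex [9], which does not determine the hull of its 0-1 points. The approximation schemes of [2, 10] relax the constraint.

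Much more is known for independent Gaussian coefficients. The quantile of a sum is then its mean plus a multiple of its standard deviation. This set function is submodular, and Atamtürk and Narayanan [1] used that fact to describe and separate the convex hull of its epigraph. The approach extends to some moment-based models [16]. Identically distributed deviations give a function of the cardinality, to which symmetry arguments apply [6]. These results all rely on a closed formula or on symmetry. We know of no earlier hull result for general, non-identical laws.

We show that neither is needed. For independent coefficients satisfying a moment condition and a smoothness condition, and a fixed risk level below $1/2$, submodularity can fail only at sets of bounded size. This turns the characterization of [7] into a description of the convex hull of the epigraph, with polynomial separation given an oracle for quantiles. The hull implies the inequalities of [7], and it can be stronger than all of them together by a term linear in the number of variables.

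Section 2 fixes the framework. The inequalities and the main theorem are given in Section 3. Section 4 proves the submodularity of quantiles and also treats lattice distributions. Section 5 deals with separation and its limits.

## 2 Notations and preliminaries

### 2.1 Main framework

Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. Given a random matrix $A$, a vector $b$ and risk levels $\varepsilon_j\in(0,1)$, we study
$$X=\big\{x\in\{0,1\}^n \mid \forall j\in J,\ \mathbb P(A_jx\le b_j)\ge 1-\varepsilon_j\big\}.$$
As in [7], rows are treated one at a time, so the dependence between rows is arbitrary. We fix a row and drop its index. Terms with deterministic coefficients are moved to the right-hand side, which we call $t$. We may thus suppose that all coefficients $A_1,\dots,A_n$ of the row are random.

For $S\subseteq I$, let $\chi^S$ be its characteristic vector, $S+i=S\cup\{i\}$, and $a(S)=\sum_{i\in S}a_i$. Define
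$$q(S)=\min\{t\mid \mathbb P(A(S)\le t)\ge1-\varepsilon\},\qquad \mathcal E=\{(\chi^S,t)\mid t\ge q(S)\},\qquad Q=\operatorname{conv}\mathcal E.$$
The row is satisfied exactly when $(x,t)\in\mathcal E$, so describing $\mathcal E$ for each row describes $X$. The polyhedron $Q$ is the strongest linear relaxation of $\mathcal E$. It is the epigraph of the function $\check q$ on $[0,1]^n$, where $\check q(x)$ is the least value of $\mathbb E[q(S)]$ over random sets $S$ with $\mathbb E[\chi^S]=x$. We do not aim at the hull for a fixed value of $t$, which is already intractable for the deterministic knapsack problem.

Our algorithms access the distribution only through the values $q(S)$, which are also the quantities computed in [7]. In this *oracle model*, an evaluation counts as one step. The values are supposed rational, and their encoding length is part of the input size. Section 5.2 treats values that can only be approximated.

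### 2.2 Probabilistic assumptions

Write $\mu_i=\mathbb E[A_i]$ and $\xi_i=A_i-\mu_i$. Let $\sigma_i^2$ and $\varphi_i$ be the variance and the characteristic function of $\xi_i$. Put $\sigma_S^2=\sum_{i\in S}\sigma_i^2$ and $\sigma_{\max}=\max_i\sigma_i$. We denote by $\Phi$ and $\phi$ the standard normal distribution function and density, and set $z=\Phi^{-1}(1-\varepsilon)$.

**Definition 1** *A row with independent coefficients is*

- *$(B,\gamma)$-regular, where $\gamma<1$, if for all $i$ we have $\mathbb E|\xi_i|^3\le B$, and $|\varphi_i(u)|\le\gamma$ for $|u|\ge1$;*
- *$\rho$-log-concave if the $A_i$ have log-concave densities and $\sigma_{\max}\le\rho\min_i\sigma_i$.*

The means are unrestricted. The bound on $\varphi_i$ is Cramér's condition. Regularity holds, with parameters independent of $n$, in the following two situations among others.

- The $\xi_i$ are drawn from a finite list of laws, each with a third moment and a non-zero absolutely continuous part. This follows from the Riemann–Lebesgue lemma.
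- The third absolute moments and the densities of the $\xi_i$ are uniformly bounded. Indeed, $|\varphi_i(u)|=\mathbb E\cos(u\xi_i-\vartheta)$ for some $\vartheta$. For $|u|\ge1$, the two bounds keep $u\xi_i-\vartheta$ at a fixed positive distance from $2\pi\mathbb Z$ with probability at least $1/2$.

For independent coefficients and $\varepsilon<1/2$, Chebyshev's inequality gives
$$|q(S)-\mu(S)|\le\sigma_S/\sqrt\varepsilon. \tag{1}$$

### 2.3 Submodular functions

For a set function $f$ and distinct $i,l\notin S$, let
$$\partial_{il}f(S)=f(S+i+l)-f(S+i)-f(S+l)+f(S).$$

**Definition 2** *$f$ is submodular above $k$ if $\partial_{il}f(S)\le0$ whenever $|S|\ge k$.*

The case $k=0$ is ordinary submodularity, and every function is submodular above $n$.

The *chain* of a permutation $\tau$ consists of the sets $S_r=\{\tau(1),\dots,\tau(r)\}$, $0\le r\le n$. The affine function
$$f^\tau(x)=f(\emptyset)+\sum_{r=1}^n\big(f(S_r)-f(S_{r-1})\big)x_{\tau(r)}$$
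agrees with $f$ on this chain. If $f$ is submodular, then $f^\tau(\chi^S)\le f(S)$ for all $S$ [3, 11].

Let $x\in[0,1]^n$ have level sets $L_u=\{i\mid x_i\ge u\}$, so that $x=\int_0^1\chi^{L_u}du$. If $\tau$ sorts $x$ in non-increasing order, these sets lie in its chain. For submodular $f$ it follows that
$$\max_{\tau'}f^{\tau'}(x)=f^\tau(x)=\int_0^1f(L_u)\,du. \tag{2}$$

## 3 Describing $X$ with chain inequalities

### 3.1 On the inequalities built from a basic scenario

In our notation, a basic scenario of [7] is a vector $a$ with $a(S)<q(S)$ for every non-empty $S$. The inequalities of [7] read
$$ax\le t,\qquad ax+\big(q(S)-a(S)\big)\big(1-\|x-\chi^S\|_1\big)\le t\quad(S\neq\emptyset), \tag{3}$$
where the norm is an affine function on the cube. They are valid for $\mathcal E$, hence for $Q$. At a point whose $\ell_1$-distance to every vertex is at least one, they all follow from $ax\le t$.

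### 3.2 Linear inequalities for $X$ and for the convex hull

Suppose that $q$ is submodular above $k$. Let $\Lambda\ge0$ be an upper bound on the numbers $\partial_{il}q(S)$ with $|S|<k$. We add to $q$ a concave function of the cardinality, a standard way to enforce submodularity (see e.g. [5]), choosing one that vanishes on large sets:
$$f(S)=q(S)-\Lambda\binom{(k+1-|S|)^+}{2},\qquad \Gamma=\Lambda\binom{k+1}{2}.$$

**Lemma 1** *$f$ is submodular, $0\le q-f\le\Gamma$, and $f(S)=q(S)$ when $|S|\ge k$.*

**Proof:** The second difference of $s\mapsto\binom{(k+1-s)^+}{2}$ equals $1$ for $s<k$ and $0$ for $s\ge k$. The rest is immediate. □

The *chain inequalities* are, for each permutation $\tau$ and each set $S$ of its chain,
$$f^\tau(x)\le t,\qquad f^\tau(x)+\big(q(S)-f(S)\big)\big(1-\|x-\chi^S\|_1\big)\le t. \tag{4}$$
The correction term is borrowed from (3), but it is now needed only for $|S|<k$. Let $R$ be the set of points of $[0,1]^n\times\mathbb R$ satisfying (4).

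**Proposition 1** *Suppose that $q$ is submodular above $k$, the distribution being otherwise arbitrary.*

*(i) $Q\subseteq R$, and the points of $R$ with $x\in\{0,1\}^n$ are exactly those of $\mathcal E$.*

*(ii) If $(x,t)\in R$, then $(x,t+\Gamma)\in Q$. If moreover $k$ coordinates of $x$ equal $1$, then $(x,t)\in Q$.*

*(iii) $Q$ is the convex hull of the faces $\{(x,t)\in R\mid x_i=1\ \forall i\in H\}$ with $|H|=k$, together with the half-lines $\{\chi^S\}\times[q(S),\infty)$ with $|S|<k$.*

**Proof:** (i) The first inequality in (4) is valid because $f^\tau\le f\le q$ at 0-1 points. In the second, the correction term is non-positive at every vertex other than $\chi^S$. At $\chi^S$, that inequality reads $q(S)\le t$. It is therefore valid, and since every $S$ lies in some chain, the description is exact.

(ii) By (2) and Lemma 1,
$$\check q(x)\le\int_0^1q(L_u)\,du\le t+\int_0^1(q-f)(L_u)\,du\le t+\Gamma.$$
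If $k$ coordinates equal $1$, then $|L_u|\ge k$ for all $u$, and the integral of $q-f$ vanishes.

(iii) The listed sets lie in $Q$ by (ii), and they cover $\mathcal E$ by (i). □

Applied to each row with $k=n$, point (i) characterizes $X$ for any distribution, as does Proposition 1 of [7]. Points (ii) and (iii) are useful when $k$ is small, which is the content of our main result.

**Theorem 1**

*(a) Let $\varepsilon<1/2$. There are $k$ and $\Lambda$, depending only on $B$, $\gamma$ and $\varepsilon$, with which Proposition 1 applies to every $(B,\gamma)$-regular row.*

*(b) Let $\varepsilon\le1/4$. Proposition 1 applies to every $\rho$-log-concave row with $k=\lceil C_0\rho^2\log(1/\varepsilon)\rceil$, where $C_0$ is an absolute constant. Conversely, for $\varepsilon$ below an absolute constant and every $\rho\ge1$, some $\rho$-log-concave row has a quantile function that is not submodular above any $k\le\rho^2\log(1/\varepsilon)/11$.*

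*(c) In cases (a) and (b), a most violated chain inequality is found with one sort and $n$ evaluations of $q$. For fixed $(B,\gamma,\varepsilon)$, respectively $(\rho,\varepsilon)$, separation and linear optimization over $Q$ take polynomial time in the oracle model.*

**Proof:** The claims on $k$ follow from Propositions 2, 4 and 5 below. By (1), we may take $\Lambda=4\sigma_{\max}\sqrt{(k+1)/\varepsilon}$, and $\sigma_{\max}\le B^{1/3}$ in case (a). Point (c) follows from Lemmas 5 and 6. □

### 3.3 Illustration on two examples

**One basic scenario:** Let the $\xi_i$ be i.i.d. with a fixed regular law of variance $\sigma^2$, as in the uniform and triangular tests of [7]. Let $\varepsilon<1/2$ and let $n$ be large and even. The Berry–Esseen theorem gives $q(S)=\mu(S)+z\sigma\sqrt{|S|}+O(1)$.

Consider the points with $n/2-1$ ones, two coordinates $1/2$, and zeros elsewhere. Their average is the center of the cube. Hence, for any basic scenario $a$, one of them satisfies
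$$(a-\mu)x\le\tfrac12(a-\mu)(I)\le\tfrac12z\sigma\sqrt n+O(1).$$
At this point (3) allows $t=ax$. The chain inequalities are exact there, and by (2) they require $t\ge\mu x+z\sigma\sqrt{n/2}+O(1)$. The gain has order $\sqrt n$.

**All basic scenarios:** Let each $A_i$ be uniform on $[0,1]$, plus an independent jump of size $M>1/\varepsilon$ occurring with probability $\varepsilon/2$. Then $q(\{i\})\le1$, so every basic scenario has $a_i<1$. At the center of the cube, $t=n/2$ satisfies (3) for all basic scenarios simultaneously. By (1) and Proposition 1(ii), the chain inequalities require $t\ge(1+M\varepsilon)n/4-O(\sqrt n)$. The gain is linear in $n$.

## 4 On the submodularity of quantiles

The Gaussian approximation of $q(S)$ has an error of order $1$, while the second differences of $q$ will have order $|S|^{-3/2}$. The approximation therefore says nothing about their sign. We compare instead the four quantiles directly, through the derivatives of a single distribution function. The tools are classical: Fourier smoothing and Cramér's exponential change of measure (see [13]).

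### 4.1 Regular rows

Here $s=|S|$ is large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $B$, $\gamma$, $\varepsilon$ and on the fixed function $w$ below. Lemmas 2–4 use the bound $|\varphi_i(u)|\le\gamma$ only for $1\le|u|\le\pi$.

**Lemma 2** *We have $c\le\sigma_i^2\le C$, and $|\varphi_i(u)|\le e^{-cu^2}$ for $|u|\le\pi$.*

**Proof:** If $\xi_i'$ is an independent copy of $\xi_i$, then $|\varphi_i(u)|^2=\mathbb E\cos u(\xi_i-\xi_i')$. Since $1-\cos2y\le4(1-\cos y)$,
$$1-|\varphi_i(2u)|^2\le4\big(1-|\varphi_i(u)|^2\big). \tag{5}$$
For $0<|u|\le1$, double $u$ until its modulus lies in $[1,2]$. This gives $1-|\varphi_i(u)|^2\ge(1-\gamma^2)u^2/4$, and the bound on $\varphi_i$ follows. Letting $u\to0$ gives $\sigma_i^2\ge(1-\gamma^2)/4$. Finally, $\sigma_i^2\le B^{2/3}$. □

Let $w$ be a real even function, vanishing outside $[-\pi,\pi]$, with $w(u)=1+O(u^2)$ on that interval. Define
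$$K(y)=\frac12+\frac1{2\pi}\int w(u)\frac{\sin uy}{u}\,du,\qquad G_S(y)=\mathbb E\,K\big(y-\xi(S)\big).$$
The function $G_S$ is a smooth substitute for the distribution function of $\xi(S)$. By independence, $G_{S+i}(y)=\mathbb E\,G_S(y-\xi_i)$ for $i\notin S$.

**Lemma 3** *For $0\le r\le5$, uniformly in $y$,*
$$G_S^{(r)}(y)=\sigma_S^{-r}\,\Phi^{(r)}(y/\sigma_S)+O\big(s^{-(r+1)/2}\big).$$

**Proof:** Put $\varphi_S=\prod_{i\in S}\varphi_i$. By Fourier inversion, the error is at most
$$\frac1{2\pi}\int|u|^{r-1}\,\big|w(u)\varphi_S(u)-e^{-\sigma_S^2u^2/2}\big|\,du.$$
The range $|u|>\pi$ contributes an exponentially small term. Taylor's formula gives $|\varphi_i(u)-e^{-\sigma_i^2u^2/2}|\le C|u|^3$. Replacing the factors one at a time and using Lemma 2, we get for $|u|\le\pi$
$$\big|w(u)\varphi_S(u)-e^{-\sigma_S^2u^2/2}\big|\le C(u^2+s|u|^3)\,e^{-c(s-1)u^2}.$$
Integration gives the result. □

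By the case $r=0$, the difference $G_S(y)-(1-\varepsilon)$ has the sign of $y-z\sigma_S$ when $|y-z\sigma_S|\ge C$. By the case $r=1$, we have $G_S'(y)\ge cs^{-1/2}$ when $|y-z\sigma_S|\le\sigma_S$. Hence the equation $G_S(y)=1-\varepsilon$ has a unique root $p(S)$, and
$$p(S)=z\sigma_S+O(1),\qquad G_S(y)\ge1-\varepsilon\iff y\ge p(S). \tag{6}$$

**Lemma 4** $\displaystyle\ \partial_{il}p(S)=-\frac{z\,\sigma_i^2\sigma_l^2}{4\sigma_S^3}+O(s^{-2}).$

**Proof:** Write $G=G_S$, $\sigma=\sigma_S$ and $y=p(S)$, and let $\|\cdot\|$ be the supremum norm. Lemma 3 and (6) give, for $1\le r\le5$,
$$\|G^{(r)}\|=O(s^{-r/2}),\qquad G^{(r)}(y)=\sigma^{-r}\Phi^{(r)}(z)+O(s^{-(r+1)/2}). \tag{7}$$
Let $a_i=p(S+i)-y$, which is $O(1)$ by (6), and let $Y_i=a_i-\xi_i$. Define the operators
$$\Delta_ih=\mathbb E\,h(\cdot+Y_i)-h,\qquad T_ih=a_ih'+\tfrac12(\sigma_i^2+a_i^2)h'',$$
and likewise for $l$. They commute with one another and with differentiation. Taylor's formula gives
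$$\|(\Delta_i-T_i)h\|\le C\|h'''\|,\qquad \|\Delta_ih\|,\ \|T_ih\|\le|a_i|\,\|h'\|+C\|h''\|. \tag{8}$$

By the choice of $a_i$, we have $\Delta_iG(y)=0$. Thus $T_iG(y)=O(s^{-3/2})$. By (7), this gives first $a_i=O(s^{-1/2})$. Since $G''(y)/G'(y)=-z/\sigma+O(s^{-1})$, it then gives
$$a_i=\frac{z\sigma_i^2}{2\sigma}+O(s^{-1}). \tag{9}$$
The same holds for $l$. As $\Delta_iG(y)=\Delta_lG(y)=0$,
$$G_{S+i+l}(y+a_i+a_l)-(1-\varepsilon)=\Delta_i\Delta_lG(y).$$
Now $\Delta_i\Delta_l-T_iT_l=(\Delta_i-T_i)\Delta_l+(\Delta_l-T_l)T_i$. By (7)–(9),
$$\|(\Delta_i\Delta_l-T_iT_l)G\|\le C\big(\|\Delta_lG'''\|+\|T_iG'''\|\big)=O(s^{-5/2}).$$
Expanding $T_iT_lG(y)$ with (7) and (9), we obtain
$$\Delta_i\Delta_lG(y)=\frac{\sigma_i^2\sigma_l^2}{4\sigma^4}\Big[z^2\Phi''(z)+2z\Phi'''(z)+\Phi^{(4)}(z)\Big]+O(s^{-5/2}).$$
The bracket equals $\big[-z^3+2z(z^2-1)+3z-z^3\big]\phi(z)=z\phi(z)$.

The points $y+a_i+a_l$ and $p(S+i+l)$ are both $z\sigma+O(1)$. Between them, the derivative of $G_{S+i+l}$ is $\phi(z)/\sigma+O(s^{-1})$. Since $\partial_{il}p(S)=p(S+i+l)-(y+a_i+a_l)$, the mean value theorem concludes. □

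**Proposition 2** *For a $(B,\gamma)$-regular row,*
$$\partial_{il}q(S)=-\frac{z\,\sigma_i^2\sigma_l^2}{4\sigma_S^3}+O(|S|^{-2}).$$
*If $\varepsilon<1/2$, then $q$ is submodular above some $k=k(B,\gamma,\varepsilon)$.*

**Proof:** We use Esseen's inequality [13, Chapter V]. Let $F$ be a distribution function, and let $G$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. Let $\hat F,\hat G$ be their Fourier–Stieltjes transforms. Then, for all $T>0$,
$$\|F-G\|\le C\int_{-T}^T\frac{|\hat F(u)-\hat G(u)|}{|u|}\,du+\frac{C\|G'\|}{T}.$$

Choose $w$ infinitely differentiable, with values in $[0,1]$, and equal to $1$ on $[-1,1]$. Then $K'$ is a Schwartz function, and $G_S$ is admissible, with transform $w\varphi_S$. Let $F$ be the distribution function of $\xi(S)$. The two transforms agree on $[-1,1]$ and differ by at most $\gamma^s$ elsewhere. Taking $T=s^2$ gives $\|F-G_S\|=O(s^{-5/2})$.

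Since $G_S'\ge cs^{-1/2}$ around $p(S)$, it follows that $q(S)=\mu(S)+p(S)+O(s^{-2})$. Lemma 4 gives the formula. For $\varepsilon<1/2$ we have $z>0$, so its main term is at most $-cs^{-3/2}$ and dominates the error for large $s$. □

### 4.2 Lattice distributions

Cramér's condition excludes lattice laws, such as the two-point demands tested in [7]. A different choice of $w$ still gives an exact description, at the price of one integer variable.

**Proposition 3** *Let $\varepsilon<1/2$ and $A_i=d_i+hN_i$, where $h>0$ and the $N_i$ are independent and integer-valued. Suppose that $\mathbb E|N_i-\mathbb EN_i|^3\le B$, and that their characteristic functions have modulus at most $\gamma<1$ for $1\le|u|\le\pi$. Then there is a set function $g$, submodular above some $k(B,\gamma,\varepsilon)$, such that*
$$(\chi^S,t)\in\mathcal E\iff\exists v\in\mathbb Z:\ d(S)+hv\le t\ \text{ and }\ g(S)\le v.$$

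**Proof:** Apply Lemmas 2–4 to $\xi_i=N_i-\mathbb EN_i$, with $w(u)=u/(2\sin(u/2))$ on $[-\pi,\pi]$. For an integer $r\ge0$,
$$\frac{\sin(r+\frac12)u}{2\sin(u/2)}=\frac12+\cos u+\dots+\cos ru.$$
Hence $K$ equals $1$ at positive half-integers and $0$ at negative ones. For $v\in\mathbb Z$, this gives
$$\mathbb P(N(S)\le v)=G_S\big(v+\tfrac12-\mathbb EN(S)\big).$$
For $|S|\ge k$, set $g(S)=\mathbb EN(S)+p(S)-\frac12$, and use (6) and Lemma 4. For $|S|<k$, let $g(S)$ be the $(1-\varepsilon)$-quantile of $N(S)$. □

The proof of Proposition 1 works for any set function, so chain inequalities describe the condition $g(S)\le v$. The assumptions cover Bernoulli variables with different parameters bounded away from $0$ and $1$.

### 4.3 Log-concave rows

In this section all constants are absolute. We use two standard facts [12, Section 5]. A centered log-concave variable $\xi$ with standard deviation $\sigma$ has a unimodal density bounded by $1/\sigma$, and it satisfies $\mathbb P(|\xi|>r\sigma)\le2e^{1-r}$.

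**Proposition 4** *There is $C_0$ such that, for $\varepsilon\le1/4$ and independent coefficients with log-concave densities, $\partial_{il}q(S)\le0$ whenever $\sigma_S^2\ge C_0\sigma_{\max}^2\log(1/\varepsilon)$.*

**Proof:** We may suppose that $\mu=0$ and $\sigma_{\max}=1$. Put $Z=\xi(S)$, $V=\sigma_S^2$, $y_0=q(S)$ and $\ell=\log(1/\varepsilon)$. Taking $C_0$ large makes $V$ large and $\ell/V$ small.

*Step 1: change of measure.* Multiply the density of each $\xi_r$, $r\in S$, by $e^{\theta y}$ and normalize. The new variable is log-concave. By the tail bound, its variance $\omega_r^2$ lies in $[\sigma_r^2/2,2\sigma_r^2]$ for $0\le\theta\le\theta_0$, where $\theta_0\le1/4$ is a small constant. On this interval, $\psi(\theta)=\log\mathbb Ee^{\theta Z}$ therefore satisfies $V/2\le\psi''\le2V$.

Chernoff's bound with parameter $\sqrt{\ell/V}$ gives $y_0\le2\sqrt{V\ell}$. Since $\Phi(1/2)<3/4$ and the Berry–Esseen error is $O(V^{-1/2})$, we also have $y_0\ge\sqrt V/2$. We may thus fix $\theta$ with
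$$\psi'(\theta)=y_0,\qquad \frac1{4\sqrt V}\le\theta\le4\sqrt{\ell/V}\le\frac4{\sqrt{C_0}}. \tag{10}$$
The sum of the new variables has mean $y_0$ and variance $W\in[V/2,2V]$.

*Step 2: local estimates.* Let $\tilde\varphi_r$ be the characteristic function of the $r$th new variable, after centering. Its density has total variation at most $2/\omega_r$, so $|\tilde\varphi_r(u)|\le2/(\omega_r|u|)$. Using this bound for $\omega_r|u|\ge4$, and (5) for smaller $|u|$, we get
$$|\tilde\varphi_r(u)|\le(1+c\omega_r^2u^2)^{-1/2}\le(1+2cu^2)^{-\omega_r^2/4}.$$
The last step uses $\omega_r^2\le2$ and the concavity of the logarithm. The Gaussian factor $e^{-\omega_r^2u^2/2}$ obeys the same bound, and it differs from $\tilde\varphi_r(u)$ by at most $C\omega_r^2|u|^3$. Replacing the factors one at a time,
$$\Big|\prod_{r\in S}\tilde\varphi_r(u)-e^{-Wu^2/2}\Big|\le CW|u|^3(1+2cu^2)^{-(W-2)/4}.$$

Let $g$ be $\sqrt{2\pi W}$ times the density of the centered new sum. By Fourier inversion, the derivatives of order $d\le3$ of $g$ and of $e^{-y^2/(2W)}$ differ by $O(V^{-(d+1)/2})$. With $\langle y\rangle=1+|y|$, we deduce that, uniformly in $y$,
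$$\begin{aligned}g(y)&=1+O(\langle y\rangle V^{-1/2}),& g'(y)&=O(\langle y\rangle V^{-1}),\\ g''(y)&=-1/W+O(\langle y\rangle V^{-3/2}),\quad& g'''(y)&=O(\langle y\rangle V^{-2}).\end{aligned} \tag{11}$$

*Step 3: adding one coefficient.* The function $H(y)=\int_0^ye^{-\theta r}g(r)\,dr$ is a positive multiple of $\mathbb P(Z\le y_0+y)-(1-\varepsilon)$. Put $a_i=q(S+i)-y_0$ and $Y_i=a_i-\xi_i$, and define $\Delta_i$ as in Lemma 4. Then $\Delta_iH(0)=\mathbb EH(Y_i)=0$.

By (11), $H(y)=y+O\big((\theta+V^{-1/2})e^{|y|/2}\big)$. Hence $\mathbb EH(-1-\xi_i)<0<\mathbb EH(1-\xi_i)$. As $H$ is non-decreasing, $|a_i|\le1$. The tail bound then gives
$$\mathbb E\big[|Y_i|^3e^{|Y_i|/4}\big]\le C(|a_i|^3+\sigma_i^3)\le C\,\mathbb EY_i^2. \tag{12}$$

Let $Lh=h''+\theta h'$ and $\beta(x)=(1-e^{-\theta x})/\theta$. Since $\beta'+\theta\beta=1$, an integration by parts shows that
$$h(y+x)-h(y)=\beta(x)h'(y)+\int_0^x\beta(x-r)\,Lh(y+r)\,dr.$$
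Taking $x=Y_i$ and expectations, we obtain
$$\Delta_ih(y)=\alpha_ih'(y)+\int e^{\theta r}Lh(y+r)\,\kappa_i(dr). \tag{13}$$
Here $\alpha_i=\mathbb E\beta(Y_i)$, and $\kappa_i$ is the positive measure defined by
$$\int u\,d\kappa_i=\mathbb E\int_0^{Y_i}\beta(Y_i-r)e^{-\theta r}u(r)\,dr.$$
For $r$ between $0$ and $x$, the weight $|\beta(x-r)|e^{-\theta r}$ is within a factor $e^{\theta|x|}$ of $|x-r|$. By (12), the mass $M_i$ of $\kappa_i$ thus satisfies
$$M_i\ge\tfrac12\big(\mathbb EY_i^2-\theta\,\mathbb E|Y_i|^3\big)\ge\tfrac14\mathbb EY_i^2>0,\qquad\int\langle r\rangle\,\kappa_i(dr)\le CM_i.$$
We have $LH=e^{-\theta y}g'$. So $\Delta_iH(0)=0$ reads $\alpha_ig(0)+\int g'd\kappa_i=0$, and (11) gives $\alpha_i=O(M_i/V)$. All of this holds for $l$ as well.

*Step 4: adding two coefficients.* We have $(LH)'=e^{-\theta y}(g''-\theta g')$ and $L^2H=e^{-\theta y}(g'''-\theta g'')$. Applying (13) twice,
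$$\begin{aligned}\Delta_i\Delta_lH(0)={}&\alpha_i\alpha_l(g'-\theta g)(0)+\alpha_i\int(g''-\theta g')\,d\kappa_l+\alpha_l\int(g''-\theta g')\,d\kappa_i\\&+\iint(g'''-\theta g'')(r+r')\,\kappa_i(dr)\kappa_l(dr').\end{aligned}$$
By (11), the first three terms are $O(M_iM_lV^{-2})$, and the whole expression equals
$$M_iM_l\Big[\frac\theta W+O(\theta V^{-3/2})+O(V^{-2})\Big].$$
By the lower bound in (10), this is positive for large $V$. Therefore $\mathbb EH(Y_i+Y_l)=\Delta_i\Delta_lH(0)>0$, which implies $q(S+i+l)\le y_0+a_i+a_l$. □

For a $\rho$-log-concave row, $\sigma_S^2\ge|S|\sigma_{\max}^2/\rho^2$. This gives the upper bound of Theorem 1(b). Its order cannot be improved:

**Proposition 5** *For all $\varepsilon$ below an absolute constant and all $\rho\ge1$, some $\rho$-log-concave row has $\partial_{il}q(S)>0$ for a set with $|S|\ge\rho^2\log(1/\varepsilon)/11$.*

**Proof:** Write $\varepsilon=e^{-5d}$, and let $o(1)$ refer to $d\to\infty$. Let $\zeta$ be a standard exponential variable, and let $A_1$ have the law of $\zeta$ conditioned on $\zeta\le6d$. Then $\sigma_1=1+o(1)$. The other coefficients are centered Gaussians of variance $h=\sigma_1^2/\rho^2$.

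Let $N_v$ be an independent centered Gaussian of variance $v\le3d$, and let $y=5d+v/2+\delta$ with $|\delta|\le1$. By the lack of memory of $\zeta$,
$$(1-e^{-6d})\,\mathbb P(A_1+N_v>y)=\mathbb P(\zeta+N_v>y)-e^{-6d}\,\mathbb P(\zeta+N_v>y-6d).$$
The first probability on the right is $\mathbb E\min(1,e^{N_v-y})$. Since $u-u^2\le\min(1,u)\le u$, it equals $\varepsilon\big(e^{-\delta}+O(e^{-2d})\big)$. The second is $\eta+o(1)$, where $\eta=1$ if $v\le1.9d$ and $\eta=0$ if $v\ge2.1d$. In these two ranges, the $(1-\varepsilon)$-quantile of $A_1+N_v$ is therefore
$$y(v)=5d+v/2-e^{-d}\big(\eta+o(1)\big).$$

Take $r=\lceil d/(2h)\rceil$ and $n=5r+1$. Then
$$y(rh)-2y(3rh)+y(5rh)=e^{-d}(1+o(1))>0.$$
So the sequence $y(sh)$, $r\le s\le5r$, has a positive second difference. This is a number $\partial_{il}q(S)$ with $|S|\ge r\ge\rho^2\log(1/\varepsilon)/11$. □

## 5 Algorithmic aspects

### 5.1 Separation of the inequalities

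We suppose that $q$ is submodular above $k$, and that $k$ and $\Lambda$ are given.

**Lemma 5** *Let $\tau$ sort $x\in[0,1]^n$ in non-increasing order. Among all inequalities (4), the largest left-hand side at $x$ is attained by one associated with $\tau$.*

**Proof:** By (2), $\tau$ maximizes $f^\tau(x)$. The correction term of a set $S$ is positive only if $\|x-\chi^S\|_1<1$. In that case $(1-x_i)+x_l<1$, that is $x_i>x_l$, for all $i\in S$ and $l\notin S$. So $S$ belongs to the chain of $\tau$. □

For the hull itself we use two results of [4]. A rational submodular function given by an oracle can be minimized in polynomial time. For rational polyhedra of known encoding complexity, separation and linear optimization reduce to each other in polynomial time.

**Lemma 6** *Separation and linear optimization over $Q$ take $(n+1)^k$ times a polynomial number of steps in the oracle model.*

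**Proof:** Consider minimizing $\lambda t-cx$ over $Q$. For $\lambda<0$ the problem is unbounded in the direction of $t$. Otherwise we must minimize $\lambda q(S)-c(S)$. Sets with fewer than $k$ elements are enumerated. Every other set contains some $H$ with $|H|=k$, and $T\mapsto\lambda q(H\cup T)-c(H\cup T)$ is submodular on the subsets of $I\setminus H$. There are at most $(n+1)^k$ cases in all. The two results of [4] conclude. □

**Corollary 1** *Under the assumptions of Theorem 1(a) or (b), with fixed parameters, the following take polynomial time in the oracle model:*

*(i) optimizing a linear function over the closure $\{a\mid a(S)\le q(S)\ \forall S\}$ of the set of basic scenarios;*

*(ii) for any number of such rows on the same $n$ variables, and capacity prices $d_j\ge0$, solving*
$$\max\Big\{cx-\sum_{j\in J}d_jt_j\ \Big|\ x\in\{0,1\}^n,\ t\in\mathbb R^m,\ \mathbb P(A_jx\le t_j)\ge1-\varepsilon\ \ \forall j\in J\Big\}.$$

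**Proof:** Separation in (i) amounts to minimizing $q(S)-a(S)$. Problem (ii) amounts to minimizing $\sum_jd_jq_j(S)-c(S)$. Both functions are submodular above $k$, so the method of Lemma 6 applies. □

Point (i) bears on a difficulty raised in [7, Section 4], where extreme basic scenarios are described as hard to compute.

### 5.2 Approximate quantiles

Suppose that only rational values $\tilde q$ with $|\tilde q-q|\le\delta$ are available. Set
$$q'(S)=\tilde q(S)-\delta-2\delta|S|^2.$$
The errors change a second difference by at most $4\delta$, and the last term lowers it by $4\delta$. Hence $\partial_{il}q'\le\partial_{il}q$, so the same $k$ and $\Lambda$ serve for $q'$. Moreover, $q-2\delta(n^2+1)\le q'\le q$.

Applied to $q'$, Lemmas 5 and 6 thus produce inequalities that are valid for $Q$. They solve the separation and optimization problems up to an error $2\delta(n^2+1)$ in $t$, with a running time polynomial in $\log(1/\delta)$.

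### 5.3 The case of one irregular coefficient

Independence alone does not suffice for Theorem 1(c), unless P = NP.

**Proposition 6** *Fix a rational $\varepsilon\in(0,1/2)$. There are $B$ and $\gamma$ for which the following is NP-hard: given independent coefficients such that $A_2,\dots,A_n$ form a $(B,\gamma)$-regular row, minimize a linear function over $Q$ to a precision given in binary. This holds even on instances where $q$ can be evaluated to any such precision in polynomial time.*

**Proof:** Given rationals $v_2,\dots,v_n\in[2/3,1]$ and $T\in[0,n]$, it is NP-hard to decide whether $v(S)=T$ for some $S$. Indeed, take a subset sum instance with positive integers $w_i$ of total $\Sigma$, target $W\le\Sigma$ and prescribed cardinality $r$. Set $v_i=2/3+w_i/(3\Sigma)$ and $T=2r/3+W/(3\Sigma)$.

For $i\ge2$, let $A_i=U_i+N_i$, with $U_i$ uniform on $[-1/2,1/2]$ and $N_i$ independent and symmetric on $\{0,\pm1,\pm2\}$. With $u=v_i-1/12$, choose
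$$\mathbb P(|N_i|=2)=\frac{3u^2-u+1/120}{12},\qquad\mathbb P(|N_i|=1)=u-4\,\mathbb P(|N_i|=2).$$
These are admissible probabilities, and they give $\mathbb EA_i^2=v_i$ and $\mathbb EA_i^4=3v_i^2$. These coefficients are regular with $B=(5/2)^3$ and $\gamma=2\sin(1/2)$. For $S\subseteq\{2,\dots,n\}$, the sum $Y=A(S)$ is symmetric, with $\mathbb EY^2=v(S)$ and $\mathbb EY^4=3v(S)^2$.

Let $D=3n$, $M=4D^3+12nD+1$, and
$$P(y)=My-y^4+6Ty^2-3T^2.$$
Then $1\le P'\le2M$ on $[-D,D]$. Let $A_1$ have distribution function $1-\varepsilon+\kappa P$ on $[-D,D]$, where $\kappa=\varepsilon/(2\max|P(\pm D)|)$. Extend it affinely to reach $0$ at $-D-1$ and $1$ at $D+1$. Since $|Y|\le D-1$,
$$\mathbb P(A_1+Y\le0)=1-\varepsilon+\kappa\,\mathbb EP(-Y)=1-\varepsilon-3\kappa\big(v(S)-T\big)^2,$$
and the density of $A_1+Y$ lies in $[\kappa,2\kappa M]$ on $[-1,1]$. Hence $q(S\cup\{1\})=0$ if $v(S)=T$. Otherwise,
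$$q(S\cup\{1\})\ge\min\big\{1,\ 3(v(S)-T)^2/(2M)\big\},$$
which is bounded below by a positive number of polynomial encoding length. As $|q|\le6n$, minimizing $t-13nx_1$ over $Q$ forces $x_1=1$ and decides the instance.

Finally, the law of $N(S)$ is computed by dynamic programming. All the distribution functions involved are piecewise polynomial and computable in polynomial time, so quantiles are obtained by bisection. □

## 6 Conclusion

For regular independent coefficients and a fixed risk level below $1/2$, the quantile function of a row is submodular on all sets above a constant size. The linear characterization of [7] can therefore be replaced by a description of the convex hull of the epigraph, with polynomial separation in the oracle model. For log-concave coefficients and small $\varepsilon$, the worst-case threshold has order exactly $\rho^2\log(1/\varepsilon)$.

We have not evaluated the constants numerically and report no computational tests. Exact separation over the whole hull has an exponent growing with $k$, and is mainly of theoretical interest. The chain inequalities need only one sort and $n$ quantiles, and they coincide with the hull at every point where $k$ variables equal one. Joint probabilistic constraints are not covered by these results.
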